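# A SHORT CONVERGENCE PROOF FOR TWO EXTRAGRADIENT ALGORITHMS FOR SPLIT PSEUDOMONOTONE EQUILIBRIUM AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the weak and strong convergence theorems of Wang, Zhang, Wang and Guo for a split equilibrium problem coupled with the fixed point problem of a nonself nonexpansive mapping in Hilbert spaces. The two extragradient steps of an iteration are read as a single step in a weighted product space. One inequality for this step gives both the decrease of the distance to the solutions and the identification of the limit. We assume that a solution exists and that the bifunctions are pseudomonotone, Lipschitz-type continuous, weakly upper semicontinuous in the first argument, and convex and lower semicontinuous in the second. All parameters allowed in the original theorems are covered.

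**Keywords.** Split equilibrium problem; Pseudomonotone bifunction; Extragradient method; Product space.

**2010 Mathematics Subject Classification.** 47H05, 47J25, 65K15.

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$. For a mapping $T:C\to H$ and a bifunction $f:C\times C\to\mathbb R$, write

$$Fix(T)=\{x\in C:Tx=x\},\qquad EP(f)=\{x\in C:f(x,q)\ge0,\ \forall q\in C\}.$$

Finding a point of $EP(f)$ is the equilibrium problem. One calls $T$ nonexpansive if it is $1$-Lipschitz, and $f$ pseudomonotone if $f(x,y)\ge0$ always implies $f(y,x)\le0$.

In 2008, Tran, Muu and Nguyen [1] studied Korpelevich's extragradient method [2] for pseudomonotone equilibrium problems. With an initial projection, which admits starting points $a$ outside $C$, one step of the method is

$$\begin{cases}
u=P_Ca,\\
y=\operatorname{argmin}_{q\in C}\{\lambda f(u,q)+\frac12\|q-u\|^2\},\\
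t=\operatorname{argmin}_{q\in C}\{\lambda f(y,q)+\frac12\|q-u\|^2\},
\end{cases}\tag{1.1}$$

where $\lambda>0$ and $P_C$ is the metric projection. We call $(u,y,t)$ the *extragradient step for $f$ at $a$*. In 2013, Anh [3] combined this step with a nonexpansive mapping. The two estimates he used for it are the usual starting point of later convergence proofs.

Split problems involve two Hilbert spaces $H_1,H_2$ and a bounded linear operator $A:H_1\to H_2$. Given bifunctions $f_i$ on closed convex sets $C_i\subset H_i$, one seeks a point of

$$\Omega=\{p\in EP(f_1):Ap\in EP(f_2)\}.$$

In 2012, Censor, Gibali and Reich [4] treated the case of variational inequalities, and He [5] that of monotone bifunctions. Dinh, Son and Anh [6] and Hieu [7] then combined extragradient steps in one space with proximal steps in the other. In 2018, Kim and Dinh [8] allowed pseudomonotone bifunctions in both spaces.

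In 2019, Wang, Zhang, Wang and Guo [9] considered the set $S=Fix(T)\cap\Omega$, where $T:C_1\to H_1$ is nonexpansive. Their iteration makes an extragradient step in $H_2$, carries the correction back by the adjoint $A^*$, makes an extragradient step in $H_1$, and applies $T$ after averaging. They assumed $S\ne\emptyset$, conditions (b1)–(b4) below, and the parameter restrictions recalled in Corollary 3.7. They proved that a Mann version converges weakly to $\lim_nP_Sx_n$ [9, Theorem 3.4] and that a hybrid projection version converges strongly to $P_Sx_0$ [9, Theorem 3.7]. Their proof quotes Anh's estimates, and it controls the residuals and passes to the limit separately for each bifunction and each algorithm.

We know of no later proof of these two theorems. The most economical alternative that we can assemble from the literature uses the operator calculus of Cegielski, Reich and Zalas [10, 11]. One first shows that each extragradient mapping is strongly quasi-nonexpansive and weakly regular. One then invokes theorems saying that both properties survive the Landweber transform, relaxation and composition. This removes the repetition, but the preservation theorems have proofs of their own.

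In this paper, we avoid composing the two extragradient steps. Suppose that the step in $H_2$ takes $Ax$ to $t$, the correction takes $x$ to $v$, and the step in $H_1$ takes $v$ to $w$. Give $H_1\times H_2$ the norm $(\|\cdot\|^2+\gamma\|\cdot\|^2)^{1/2}$, where $\gamma$ is the step size of the correction and $\gamma\|A\|^2\le1$. Arrange the points already computed as

$$(x,t)\ \longrightarrow\ (v,Ax)\ \longrightarrow\ (w,t).$$

The first arrow does not increase the distance to $(p,Ap)$ for $p\in S$, as one sees by expanding a square. The second arrow is a single extragradient step. The coordinate $t$ occurs at both ends and cancels. Thus one estimate controls the residuals in both spaces, and one passage to the limit serves both bifunctions and both algorithms.

Product spaces are a classical device, going back to Pierra [12]. In [4] they lead to a different algorithm, which projects onto the graph of $A$. Our contribution is the above reading of the unchanged iteration of [9] and the proof that results. The other ingredients are standard and are credited where they occur or in Remark 3.9.

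## 2. Preliminaries

Let $H$ and $C$ be as above, and let $\rightharpoonup$ denote weak convergence. We use the basic facts that weakly convergent sequences are bounded, bounded sequences have weakly convergent subsequences, and closed convex sets are weakly closed. The only other result used without proof is that $g+\|\cdot-a\|^2$ has a unique minimizer on $C$ whenever $a\in H$ and $g:C\to\mathbb R$ is convex and lower semicontinuous [13, Proposition 12.15].

Expanding squares gives, for $x,y,q\in H$ and $s\in[0,1]$,

$$\|sx+(1-s)y\|^2=s\|x\|^2+(1-s)\|y\|^2-s(1-s)\|x-y\|^2,\tag{2.1}$$

$$x_n\rightharpoonup x\quad\Longrightarrow\quad\|x_n-q\|^2-\|x_n-x\|^2\to\|x-q\|^2.\tag{2.2}$$

In [9], each bifunction is required to satisfy:

- (b1) $f$ is pseudomonotone and vanishes on the diagonal;
- (b2) there are $c_1,c_2>0$ such that, for all $x,y,z\in C$,
$$f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2;$$
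- (b3) each $f(x,\cdot)$ is convex and subdifferentiable;
- (b4) $f(x_n,y_n)\to f(x,y)$ whenever $x_n\rightharpoonup x$ and $y_n\rightharpoonup y$ in $C$.

Condition (b2) is Lipschitz-type continuity as defined and used in [9]; the omission of the squares in [9, (3.1)] is a misprint. We need only the following immediate consequences of (b1)–(b4):

- (B1) $f(x,x)=0$ and $f(x,p)\le0$ for all $x\in C$ and $p\in EP(f)$;
- (B2) $f$ satisfies (b2);
- (B3) each $f(x,\cdot)$ is convex and lower semicontinuous;
- (B4) $\limsup_nf(x_n,q)\le f(x,q)$ whenever $q\in C$ and $x_n\rightharpoonup x$ in $C$.

The first lemma is the familiar three-point inequality; see, for instance, [14].

**Lemma 2.1.** *Let $g:C\to\mathbb R$ be convex, let $a\in H$, and let $m$ minimize $\varphi=g+\|\cdot-a\|^2$ on $C$. Then $\varphi(m)+\|m-q\|^2\le\varphi(q)$ for all $q\in C$. In particular,*

$$\|a-P_Ca\|^2+\|P_Ca-q\|^2\le\|a-q\|^2,\quad\forall q\in C.\tag{2.3}$$

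*Proof.* For $s\in(0,1)$, convexity and (2.1) give

$$0\le\varphi(sq+(1-s)m)-\varphi(m)\le s\big(\varphi(q)-\varphi(m)-(1-s)\|m-q\|^2\big).$$

Divide by $s$ and let $s\to0$. The case $g=0$ is (2.3). □

In the next lemma the comparison point $q$ is arbitrary, as in Nemirovski's analysis of the prox-method [15].

**Lemma 2.2.** *Let $f$ satisfy* (B2) *and* (B3), *let $(u,y,t)$ be given by* (1.1), *and put $\rho=\|a-u\|^2+\|u-y\|^2+\|y-t\|^2$. Then*

$$\big(1-2\lambda\max\{c_1,c_2\}\big)\rho\le\|a-q\|^2-\|t-q\|^2+2\lambda f(y,q),\quad\forall q\in C.$$

*Proof.* Lemma 2.1, applied to the three lines of (1.1), gives

$$\begin{aligned}
\|a-u\|^2+\|u-q\|^2&\le\|a-q\|^2,\\
2\lambda f(u,y)+\|u-y\|^2+\|y-t\|^2&\le2\lambda f(u,t)+\|u-t\|^2,\\
2\lambda f(y,t)+\|u-t\|^2+\|t-q\|^2&\le2\lambda f(y,q)+\|u-q\|^2.
\end{aligned}$$

Add these inequalities and note that $f(u,t)-f(u,y)-f(y,t)\le\max\{c_1,c_2\}\rho$ by (B2). □

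## 3. Main results

The following assumptions hold throughout this section. For $i=1,2$, the set $C_i$ is a nonempty closed convex subset of a real Hilbert space $H_i$, and $f_i:C_i\times C_i\to\mathbb R$ satisfies (B1)–(B4), with common constants $c_1,c_2$. The operator $A:H_1\to H_2$ is bounded and linear, $T:C_1\to H_1$ is nonexpansive, and $S=Fix(T)\cap\Omega\ne\emptyset$. We fix constants with

$$\gamma>0,\qquad\gamma\|A\|^2\le1,\qquad0<\delta_1\le\delta_2<\min\Big\{\frac1{2c_1},\frac1{2c_2}\Big\},\qquad0\le b<1,$$

and put $\kappa=1-2\delta_2\max\{c_1,c_2\}>0$.

For $\lambda\in[\delta_1,\delta_2]$, $\beta\in[0,b]$ and $x\in C_1$, define successively

$$\begin{cases}
(u,y,t)=\text{the extragradient step for }f_2\text{ at }Ax,\\
v=P_{C_1}[x-\gamma A^*(Ax-t)],\\
(v,z,w)=\text{the extragradient step for }f_1\text{ at }v,\\
G_{\lambda,\beta}\,x=T(\beta x+(1-\beta)w),
\end{cases}\tag{3.1}$$

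where both steps use the parameter $\lambda$. This computation is common to the two algorithms of [9]. Let $\mathcal G$ be the family of all these mappings $G_{\lambda,\beta}:C_1\to H_1$.

**Lemma 3.1.**

(i) *If $G\in\mathcal G$, $x\in C_1$ and $p\in S$, then $\|Gx-p\|\le\|x-p\|$.*

(ii) *If $G_n\in\mathcal G$, $x_n\in C_1$, $x_n\rightharpoonup\hat x$ and $x_n-G_nx_n\to0$, then $\hat x\in S$.*

*Proof.* Give $H_1\times H_2$ the Hilbert norm $\|(q_1,q_2)\|^2=\|q_1\|^2+\gamma\|q_2\|^2$. On $\mathbf C=C_1\times C_2$, the bifunction

$$\mathbf f\big((s_1,s_2),(q_1,q_2)\big)=f_1(s_1,q_1)+\gamma f_2(s_2,q_2)$$

inherits (B2)–(B4) by addition, with the same $c_1,c_2$. With the points of (3.1), put

$$\mathbf a=(v,Ax),\qquad\mathbf u=(v,u),\qquad\mathbf y=(z,y),\qquad\mathbf t=(w,t).$$

For $\mathbf f$, each minimization in (1.1) separates into its two coordinates. Hence $(\mathbf u,\mathbf y,\mathbf t)$ is the extragradient step for $\mathbf f$ at $\mathbf a$. Writing $\rho=\|\mathbf a-\mathbf u\|^2+\|\mathbf u-\mathbf y\|^2+\|\mathbf y-\mathbf t\|^2$, we get from Lemma 2.2

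$$\kappa\rho\le\|\mathbf a-\mathbf q\|^2-\|\mathbf t-\mathbf q\|^2+2\lambda\mathbf f(\mathbf y,\mathbf q),\quad\forall\mathbf q\in\mathbf C.\tag{3.2}$$

(i) Put $\mathbf p=(p,Ap)$ and $r=Ax-t$. By (2.3) and $\gamma\|A^*\|^2\le1$,

$$\begin{aligned}
\|v-p\|^2\le\|x-p-\gamma A^*r\|^2
&\le\|x-p\|^2-2\gamma\langle Ax-Ap,r\rangle+\gamma\|r\|^2\\
&=\|x-p\|^2+\gamma\|t-Ap\|^2-\gamma\|Ax-Ap\|^2.
\end{aligned}\tag{3.3}$$

This says that $\|\mathbf a-\mathbf p\|\le\|(x,t)-\mathbf p\|$. Since $\mathbf f(\mathbf y,\mathbf p)\le0$ by (B1), the choice $\mathbf q=\mathbf p$ in (3.2) gives

$$\kappa\rho\le\|(x,t)-\mathbf p\|^2-\|(w,t)-\mathbf p\|^2=\|x-p\|^2-\|w-p\|^2.$$

As $T$ is nonexpansive and $Tp=p$, we conclude that

$$\|Gx-p\|^2\le\beta\|x-p\|^2+(1-\beta)\|w-p\|^2\le\|x-p\|^2-(1-b)\kappa\rho.\tag{3.4}$$

(ii) Attach the index $n$ to the quantities computed from $G_n$ and $x_n$, and fix $p\in S$. Since $\{x_n\}$ is bounded and $x_n-G_nx_n\to0$, (3.4) forces $\rho_n\to0$. Therefore

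$$\mathbf a_n-\mathbf y_n\to0,\qquad\mathbf a_n-\mathbf t_n=(v_n-w_n,r_n)\to0.$$

Also $\|v_n-x_n\|\le\gamma\|A^*r_n\|\to0$, by (2.3) with $q=x_n$. Hence $\mathbf a_n$ and $\mathbf y_n$ converge weakly to $\hat{\mathbf x}=(\hat x,A\hat x)$, and $\hat{\mathbf x}\in\mathbf C$ because $\mathbf y_n\in\mathbf C$.

Now use (3.2) with an arbitrary fixed $\mathbf q\in\mathbf C$. The difference of squares tends to $0$, because $\{\mathbf a_n\}$ is bounded and $\mathbf a_n-\mathbf t_n\to0$. Since $\lambda_n\ge\delta_1$, (3.2) and (B4) give

$$\mathbf f(\hat{\mathbf x},\mathbf q)\ge\limsup_{n\to\infty}\mathbf f(\mathbf y_n,\mathbf q)\ge0.$$

Each $f_i$ vanishes on the diagonal, so the choices $\mathbf q=(q_1,A\hat x)$ and $\mathbf q=(\hat x,q_2)$ show that $\hat x\in\Omega$.

Finally, $w_n-x_n\to0$, and the nonexpansiveness of $T$ gives

$$\|x_n-T\hat x\|\le\|x_n-G_nx_n\|+\|w_n-x_n\|+\|x_n-\hat x\|=\|x_n-\hat x\|+o(1).$$

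Squaring and using (2.2), we obtain $\|\hat x-T\hat x\|^2\le0$. Thus $\hat x\in S$. □

For $x,h\in H_1$, put

$$D(x,h)=\{q\in C_1:\|h-q\|\le\|x-q\|\}.$$

This set is closed and convex, since its defining inequality is equivalent to $2\langle x-h,q\rangle\le\|x\|^2-\|h\|^2$.

**Lemma 3.2.** *The set $S$ is closed and convex, and $S=Fix(G)$ for every $G\in\mathcal G$.*

*Proof.* We have $S\subset\bigcap_{x\in C_1}D(x,Gx)\subset Fix(G)\subset S$. The first inclusion is Lemma 3.1(i). For the second, test a point $q$ of the intersection with $x=q$. The third is Lemma 3.1(ii) for constant sequences. □

From now on, let $\alpha_n\in[0,1)$, $\lambda_n\in[\delta_1,\delta_2]$, $\beta_n\in[0,b]$ and $G_n=G_{\lambda_n,\beta_n}$. The next two algorithms are those of [9]. Their stopping test is dealt with in Corollary 3.7.

**Algorithm 3.3.** Take $x_0\in C_1$ and, for $n\ge0$, set

$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)P_{C_1}G_nx_n.$$

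**Theorem 3.4.** *Under the assumptions of this section, let $\liminf_n\alpha_n(1-\alpha_n)>0$. Then the sequence of Algorithm 3.3 converges weakly to a point $\hat x\in S$, and $P_Sx_n\to\hat x$ strongly.*

*Proof.* Let $p\in S$ and $s_n=P_{C_1}G_nx_n$. By (2.3) and Lemma 3.1(i), $\|s_n-p\|^2\le\|x_n-p\|^2-\|s_n-G_nx_n\|^2$. So (2.1) yields

$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\alpha_n(1-\alpha_n)\big(\|x_n-s_n\|^2+\|s_n-G_nx_n\|^2\big).$$

Thus $\|x_n-p\|^2$ decreases to a limit $L(p)$, the sequence $\{x_n\}$ is bounded, and $x_n-G_nx_n\to0$.

Let $\hat x$ be the limit of any weakly convergent subsequence. Applied along that subsequence, Lemma 3.1(ii) gives $\hat x\in S$, and (2.2) gives $\|p-\hat x\|^2=L(p)-L(\hat x)$ for all $p\in S$. Taking $p=P_Sx_n$, we find

$$\|P_Sx_n-\hat x\|^2\le\|x_n-P_Sx_n\|^2-L(\hat x)\le\|x_n-\hat x\|^2-L(\hat x)\to0.$$

So every weak subsequential limit of the bounded sequence $\{x_n\}$ equals $\lim_nP_Sx_n$, and hence $x_n\rightharpoonup\hat x$. □

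**Algorithm 3.5.** Take $x_0\in C_1$ and, for $n\ge0$, set

$$h_n=\alpha_nx_n+(1-\alpha_n)G_nx_n,\qquad U_n=\bigcap_{j=0}^nD(x_j,h_j),\qquad x_{n+1}=P_{U_n}x_0.$$

**Theorem 3.6.** *Under the assumptions of this section, let $\limsup_n\alpha_n<1$. Then the sequence of Algorithm 3.5 is well defined and converges strongly to $P_Sx_0$.*

*Proof.* Lemma 3.1(i) gives $\|h_n-p\|\le\|x_n-p\|$ for $p\in S$. By induction, each $U_n$ is a closed convex subset of $C_1$ containing $S$. Hence $\{x_n\}$ is well defined and

$$\|x_n-x_0\|\le\|P_Sx_0-x_0\|.\tag{3.5}$$

For $m\ge n\ge1$ we have $x_m\in U_{n-1}$, so (2.3) gives

$$\|x_m-x_n\|^2\le\|x_m-x_0\|^2-\|x_n-x_0\|^2.$$

Therefore the bounded sequence $\{\|x_n-x_0\|\}$ is nondecreasing, and $\{x_n\}$ is Cauchy. Its limit $\hat x$ belongs to every $U_n$, so $\|h_n-\hat x\|\le\|x_n-\hat x\|\to0$. Consequently,

$$x_n-G_nx_n=\frac{x_n-h_n}{1-\alpha_n}\to0.$$

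Lemma 3.1(ii) gives $\hat x\in S$, and then (3.5) gives $\hat x=P_Sx_0$. □

**Corollary 3.7** ([9, Theorems 3.4 and 3.7]). *Let $C_1,C_2,A,T$ be as above, let $f_1,f_2$ satisfy* (b1)–(b4) *with common constants $c_1,c_2$, and let $S\ne\emptyset$. Suppose that $0<\gamma<1/M^2$, where $M\ge\|A\|$, that $\lambda_n\in[\delta_1,\delta_2]\subset(0,\min\{\frac1{2c_1},\frac1{2c_2}\})$, and that $\alpha_n,\beta_n\in(0,1)$ with $\liminf_n\beta_n(1-\beta_n)>0$.*

(i) *If $\liminf_n\alpha_n(1-\alpha_n)>0$, then Algorithm 3.3 converges weakly to $\lim_nP_Sx_n$.*

(ii) *If $\limsup_n\alpha_n<1$, then Algorithm 3.5 converges strongly to $P_Sx_0$.*

*In either case, if the stopping test $x_n=Tx_n$, $t_n=Ax_n$, $w_n=x_n$ of* [9] *is met, then $x_n$ lies in $S$ and equals the stated limit.*

*Proof.* The hypotheses imply (B1)–(B4), $\gamma\|A\|^2<1$ and $b:=\sup_n\beta_n<1$. So Theorems 3.4 and 3.6 apply. If the test is met, then $G_nx_n=x_n$. By Lemma 3.2, $x_n$ lies in $S$ and is fixed by every $G_m$. Both recursions are then constant from index $n$ on; in Algorithm 3.5 this is because $D(x_n,x_n)=C_1$ adds no constraint. □

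The choice $T=I$ gives Corollaries 3.8 and 3.9 of [9].

**Remark 3.8.** In [9, Lemmas 3.1 and 3.2], the decrease produced by the step in $H_2$ is discarded. The residuals in $H_2$ must then be recovered by a second estimate, starting from the slack in $\gamma\|A\|^2<1$. Here they remain in $\rho$, together with those in $H_1$. This is why the shorter argument also allows $\gamma\|A\|^2=1$ and $\beta_n=0$. Likewise, the second argument of $\mathbf f$ in (3.2) is fixed, so (B4) can replace joint weak continuity. Subgradients and the identity $Fix(P_{C_1}T)=Fix(T)$ are not used.

**Remark 3.9.** The property in Lemma 3.1(ii) is essentially the weak regularity of [10]. The expansion (3.3) is the usual one for split problems; compare [6, (3.11)–(3.12)]. The proof that $T\hat x=\hat x$ is Opial's argument [16]. Identifying an equilibrium through the second minimization in (1.1) is also known; see, for example, [17]. The description of a fixed point set by half-spaces follows Bauschke and Combettes [18]. The function $L$ comes from the method of asymptotic centers, and the convergence of the projections of a Fejér monotone sequence is classical; see [19, Lemma 3.2]. The proof of Theorem 3.6 is the standard Cauchy argument for the shrinking projection method of [20], as used in [6, 9].

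## 4. A numerical example

The following example can be computed exactly. It satisfies the assumptions of Section 3 but not those of [9].

**Example 4.1.** Let $H_i=C_i=\ell^2$, let $A$ be the right shift, let $T=I$, and let $f_1=f_2=f$, where $f(x,y)=\langle x,y-x\rangle$. Then $EP(f)=S=\{0\}$, and (B1) and (B3) are clear. Condition (B2) holds with $c_1=c_2=\frac12$, since

$$f(x,z)-f(x,y)-f(y,z)=\langle x-y,z-y\rangle.$$

Condition (B4) follows from the weak lower semicontinuity of the norm. However, (b4) fails: the unit vectors satisfy $e_n\rightharpoonup0$, while $f(e_n,0)=-1\ne f(0,0)$. The same vectors show that (b4) fails for the bifunction $f_2$ of [9, Example 4.1].

Take $\gamma=1$, $\beta_n=0$ and $\lambda_n=\alpha_n=\frac12$. The extragradient step at $a$ is $(a,\frac12a,\frac34a)$. Since $A^*A=I$, (3.1) gives $v=\frac34x$ and $G_nx=\frac9{16}x$. Algorithm 3.3 therefore produces $x_n=(\frac{25}{32})^nx_0$. In Algorithm 3.5 with $x_0\ne0$, induction shows that the sets $D(x_n,h_n)$ are nested half-spaces with normal $x_0$ and that $x_{n+1}=\frac12(x_n+h_n)$. Hence $x_n=(\frac{57}{64})^nx_0$. Both sequences converge to the solution $0$.
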